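# The extension complexity of mean-partition polytopes in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The mean-partition polytope of $n$ vectors in $R^d$ is the convex hull of the $d\times p$ matrices that list the averages of the parts of the feasible $p$-partitions. We ask how large a linear program is needed to describe it when the part sizes obey lower and upper bounds. For every sufficiently large fixed $p$ and $n\to\infty$, the worst-case answer is $O(n)$ for $d=1$, $n^{\Theta(\sqrt p)}$ for $d=2$, and $n^{\Theta(p)}$ for $d\ge3$. The lower bounds are unconditional and hold even when the part sizes are unrestricted. Under the Exponential Time Hypothesis, the exponents $\sqrt p$ and $p$ are also optimal in order for the time needed to optimize a linear objective.

**Keywords** Partition problems · Means · Extended formulations · Nonnegative rank · Planar separators

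## 1 Introduction

Let $A^1,\dots,A^n$ be vectors in $R^d$, not necessarily distinct. A *partition* is an ordered tuple $\pi=(\pi_1,\dots,\pi_p)$ of nonempty disjoint sets that cover $[n]=\{1,\dots,n\}$. Its *shape* is $(|\pi_1|,\dots,|\pi_p|)$. Write

$$A^S=\sum_{i\in S}A^i,\qquad \bar A^S=\frac{A^S}{|S|},\qquad \bar A^\pi=(\bar A^{\pi_1},\dots,\bar A^{\pi_p})\in R^{d\times p}. \tag{1.1}$$

The *mean-partition polytope* of a set $\Pi$ of partitions is

$$\bar P^\Pi=\operatorname{conv}\{\bar A^\pi:\pi\in\Pi\}. \tag{1.2}$$

It is a *single-shape* polytope if $\Pi$ prescribes the shape, a *bounded-shape* polytope if $\Pi$ is defined by bounds $L_j\le|\pi_j|\le U_j$, and a *size* polytope if $\Pi$ contains all partitions into $p$ parts.

Anily and Federgruen [1] studied objectives that depend on the means when $d=1$. Chang, Hwang and Rothblum [6] showed that a single-shape mean-partition polytope is a linear image of the corresponding polytope of sums, and described it by linear inequalities when $d=1$. With the results of [4, 14], they also solved mean-partition problems with convex objectives in polynomial time for fixed $d$ and $p$. Their linear map depends on the shape, and they left open how to describe the polytope efficiently when the shape varies.

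An *extended formulation* of a polytope is a system of linear equations and inequalities whose solution set maps affinely onto the polytope. Its *size* is the number of inequalities, and the least possible size is the *extension complexity*. Bounded-shape polytopes of sums have transportation formulations of size $O(np)$. For means, treating the shapes one at a time gives size $pn^p$.

We determine when this enumeration of shapes can be avoided. The answer depends on the dimension.

| Dimension | Upper bound, all bounded-shape polytopes | Lower bound, some size polytopes |
|---|---|---|
| $d=1$ | $(p+1)!\,(n+1)$ | |
| $d=2$ | $2^{O(p)}n^{O(\sqrt p)}$ | $n^{c\sqrt p}$ |
| $d\ge3$ | $pn^p$ | $n^{cp}$ |

Here $c>0$ is an absolute constant. The lower bounds hold for all sufficiently large $p$ and all $n\ge n_0(p)$, for suitable lists of at most $n$ vectors. We do not determine the best constants in the exponents.

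Section 2 contains the two elementary upper bounds, and Sect. 3 the planar one. Separators of Voronoi diagrams have been used for location and clustering by Marx and Pilipczuk [19] and in [8, 23]. As in [23], we guess how a separator divides the input points. We also carry the sizes of the divided parts, which makes the means linear along the paths of a network.

In Sect. 4 we encode constraint systems in mean-partition problems. This shows that, under the Exponential Time Hypothesis (ETH), linear optimization also requires exponents of order $\sqrt p$ and $p$.

In Sect. 5 we prove the lower bounds in the table. The difficulty is that the polytopes lie in a space of fixed dimension $dp$. The polynomial lower bounds in fixed dimension known to us [9, 16] rest on counting or on generic coordinates. Those arguments cannot give large powers of $n$ for a polytope determined by $dn$ numbers. We instead approximate rectangles by nonnegative juntas, a strategy developed in [5, 12, 15], and apply it to parity equations, as in [11]. The new ingredient is a version of this approximation for near-incidences between points and lines in the plane. These are defined by a function of bounded rank, so the dimension stays fixed as $n$ grows.

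## 2 Unions of shapes, and mean-partition polytopes with $d=1$

We first record the general bound, an instance of the disjunctive construction of Balas [3].

**Proposition 2.1** *If $\Pi$ consists of the partitions whose shapes lie in a given set, then $\bar P^\Pi$ has an extended formulation of size at most $pn^p$.*

*Proof* There are at most $n^{p-1}$ shapes. For each permitted shape $\nu=(n_1,\dots,n_p)$, take variables $x^\nu_{ij}\ge0$ and $\lambda_\nu$ with $\sum_jx^\nu_{ij}=\lambda_\nu$ and $\sum_ix^\nu_{ij}=n_j\lambda_\nu$. Require $\sum_\nu\lambda_\nu=1$, and map a solution to the matrix whose $j$th column is $\sum_{\nu,i}x^\nu_{ij}A^i/n_j$. The image is $\bar P^\Pi$ because transportation polytopes are integral. □

For $d=1$, the bound in [6] on the number of vertices is $p!$ times the number of shapes. For bounded shapes it can be made linear in $n$.

**Theorem 2.2** *A bounded-shape mean-partition polytope with $d=1$ has at most $(p+1)!\,(n+1)$ vertices, and hence an extended formulation of at most that size.*

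*Proof* Sort the scalars increasingly. Consider a vertex, an objective $\sum_jc_j\bar A^{\pi_j}$ that exposes it, and an optimal shape $(n_1,\dots,n_p)$. By the rearrangement inequality, it is optimal to give the parts consecutive blocks in nondecreasing order of $c_j/n_j$. Let $0=b_0<\dots<b_p=n$ be the cut points. The parts with $c_j<0$ come first; let there be $r$ of them.

Fix this order and $b_r$. The size bounds are bounds on differences of cut points, so the feasible vectors $b$ are closed under coordinatewise minima and maxima. Replace $(b_1,\dots,b_{r-1})$ by its least feasible value and $(b_{r+1},\dots,b_{p-1})$ by its greatest. The mean of a block is nondecreasing in both endpoints, so the new partition is still optimal. It is determined by the order, $r$ and $b_r$. □

## 3 Mean-partition polytopes with $d=2$

In this section $d=2$, $n\ge2$ and $q=\lceil200\sqrt p\,\rceil$. A set $W\subseteq[n]$ *splits* a part if it contains some but not all of its elements.

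The theorem of Lipton and Tarjan [17] divides the vertices of a planar graph on $t$ vertices into a separator of size at most $\sqrt{8t}$ and two sets of size at most $2t/3$ with no edge between them. Suppose all degrees are at most three. List the two sets one after the other, each ordered recursively, and then the separator. Since $3\sqrt8+47\sqrt{2/3}<47$, at most $47\sqrt t$ edges leave any initial segment of this list.

**Lemma 3.1** *In $n^{O(\sqrt p)}$ operations one can construct a family $\mathcal W$ of subsets of $[n]$ with the following property. For every shape and all $u_1,\dots,u_p\in R^2$, some partition that maximizes $\sum_j\langle u_j,A^{\pi_j}\rangle$ among those of that shape admits a chain*

$$\emptyset=W_0\subset W_1\subset\dots\subset W_t=[n]$$

*in $\mathcal W$ such that each $W_s\setminus W_{s-1}$ lies in one part and each $W_s$ splits at most $q$ parts.*

*Proof* Put $A^i(\varepsilon)=A^i+\varepsilon(i,i^2)$. For all small $\varepsilon>0$ these points have distinct first coordinates and no three are collinear. Their horizontal order and the orientations of triples do not depend on small $\varepsilon$, and are computed from polynomials in $\varepsilon$ of degree at most two.

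Call a set *basic* if it has the form $I\cap H$. Here $I$ is an interval in the horizontal order, and $H$ consists of the points strictly on one side of a line through two points, together with some of these two. There are $O(n^4)$ basic sets. Every set cut off by a line is such an $H$, so the points vertically below a segment form a basic set. Let $\mathcal W$ consist of all symmetric differences of at most $q$ basic sets.

Fix the shape and the $u_j$. Take $\varepsilon$ small and perturb the $u_j$ generically, so slightly that every optimum of the perturbed problem is optimal for the original one. The perturbed optimum $\pi$ is unique. Indeed, two optima would differ by cyclic exchanges among distinct parts, each leaving the objective unchanged. As the points are distinct, such an exchange would give a nontrivial linear equation in the $u_j$.

By strict complementarity in the transportation problem, there are numbers $\beta_j$ such that, at each point of $\pi_j$, the function $\langle u_j,\cdot\rangle-\beta_j$ strictly exceeds the other $p-1$ functions. This is the power diagram of [2].

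Enclose the points in the interior of an axis-parallel rectangle. The regions where the respective functions are largest divide it face-to-face into $p$ convex polygons. Every vertex other than the four corners has degree at least three, so Euler's formula gives at most $2p+2$ vertices. Triangulating the polygons by diagonals gives at most $4p$ triangles. Move the points slightly, preserving their polygons, order and orientations, so that they avoid the lines spanned by edges and the vertical lines through vertices.

The adjacency graph of the triangles is planar with degrees at most three. Order the triangles as above, and let $W_s$ be the set of points in the first $s$ triangles. At most $94\sqrt p$ edges separate these triangles from the others; call them cut edges. If $W_s$ splits a part, then a diagonal of its polygon is a cut edge. Thus at most $q$ parts are split.

On the top side of the rectangle, the edges of the first $s$ triangles form maximal segments. Each endpoint of such a segment is a corner or an endpoint of a cut edge, so there are at most $94\sqrt p+1$ of them. A point belongs to $W_s$ exactly when its upward vertical ray crosses an odd number of these segments and cut edges. Hence $W_s\in\mathcal W$. Deleting repetitions gives the chain. □

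**Theorem 3.2** *Let $d=2$, and let $\Pi$ be defined by conditions $|\pi_j|\in\Lambda_j$, where $\Lambda_1,\dots,\Lambda_p\subseteq[n]$ are arbitrary. Then $\bar P^\Pi$ has an extended formulation of size $2^{O(p)}n^{O(\sqrt p)}$. It can be constructed, and a linear objective maximized, in $2^{O(p)}n^{O(\sqrt p)}$ operations.*

*Proof* We construct an acyclic network. A node consists of a set $W\in\mathcal W$ and a status for each part. The status of part $j$ is *empty*, *finished*, or a pair $(m,m')$ with $m\in\Lambda_j$ and $0<m'<m$. The pair records a declared size and the number of elements received so far. At most $q$ statuses may be pairs, so there are at most $|\mathcal W|\,3^pn^{2q}$ nodes.

An arc replaces $W$ by a strictly larger set $W'\in\mathcal W$ and gives $S=W'\setminus W$ to one unfinished part $j$. If that part was empty, the arc also declares its size $m\in\Lambda_j$. The count of the part increases by $|S|$ and may not exceed $m$. If it reaches $m$, the part becomes finished. Label the arc by the matrix with $j$th column $A^S/m$ and zeros elsewhere.

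The source has $W=\emptyset$ and all parts empty. The sink has $W=[n]$ and all parts finished. Every source–sink path defines a partition $\pi\in\Pi$, and its labels sum to $\bar A^\pi$. Conversely, given a linear objective $\sum_j\langle c_j,\bar A^{\pi_j}\rangle$, apply Lemma 3.1 to an optimal shape with $u_j=c_j/n_j$. The resulting chain is a path that defines an optimal partition.

Thus $\bar P^\Pi$ is the convex hull of the label sums of the paths. It is therefore a linear image of the unit-flow polytope, which has one inequality per arc. Linear optimization is a longest-path computation. □

The same network handles planar objectives of the type considered in [1].

**Corollary 3.3** *Let $d=2$ and let all parts have the same size bounds. Suppose each $h(\cdot,m)$ is the maximum of at most $s$ given affine functions. Then $\sum_jh(\bar A^{\pi_j},|\pi_j|)$ can be maximized in $(ns)^{O(\sqrt p)}$ operations.*

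*Proof* Let each part declare one of the affine functions along with its size. The parts are interchangeable, so a node need only record $W$, the number of finished parts, and the statuses of the at most $q$ split parts. The weight of a path is at most the value of its partition. Lemma 3.1, applied to the shape and the affine functions active at an optimum, gives a path of optimal weight. □

In particular, this covers planar least-squares clustering with common bounds on the cluster sizes, when each cluster chooses its center from $s$ candidates.

## 4 Reduction of constraint systems to mean-partition problems

From now on all partitions are feasible.

A *constraint system* has variables $v$ with domains $D_v\subseteq[N]$. Each *label* $a\in[N]$ has a value $\operatorname{val}(a)\in\{0,\dots,N\}$. Some pairs of variables carry a constraint, of one of two kinds. An *equality* requires the two labels to coincide. A *general* constraint concerns two variables with disjoint domains and specifies an arbitrary set of allowed pairs of labels. Every variable occurs in some constraint.

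A *frame* in $R^d$ consists of rational affine functions $\ell_1,\dots,\ell_p$, a grouping of their indices into pairs $(v^+,v^-)$, a set of two-element sets of indices called *links*, and rational points called *sites*, subject to the following conditions.

- **(F1)** Each index $j$ has a site $\alpha_j$, its *anchor*, where $\ell_j=0$ and all other functions are negative.
- **(F2)** Each pair has a site $\beta_v$, its *pool*, where $\ell_{v^+}=\ell_{v^-}=0$ and all other functions are negative.
- **(F3)** Each link $\{i,j\}$ has a site $\gamma_{ij}$ where $\ell_i=\ell_j=h_{ij}\ne0$ and all other functions are smaller.
- **(F4)** If $H_j\ge0$ is the maximum of $\ell_j$ over all sites, then $\ell_l(\alpha_j)<-4pH_j$ for all $l\ne j$.

A system *fits* the frame if its variables are the pairs of the frame, each equality can be written $\{v,w\}$ with $\{v^-,w^+\}$ a link, and each general constraint can be written $\{v,w\}$ with one of $v^+,v^-$ linked to both $w^+$ and $w^-$.

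In the construction below, the division of a pool between two parts encodes a label. Points near the link sites make the sizes of different parts interact.

**Lemma 4.1** *Fix a frame. Given a system that fits it and an integer $Q\ge1$, one can compute rational vectors $A^1,\dots,A^n$ and affine functions $\Psi$ and $\xi_v$ of $\bar A^\pi$ with the properties below. Say that $\pi$ represents a solution $(a_v)$ if $|\xi_v(\pi)-\operatorname{val}(a_v)|\le1/Q$ for all $v$.*

*(a) Every partition satisfies $\Psi(\pi)\ge0$ and $|\xi_v(\pi)|\le CN(1+\Psi(\pi))$.*

*(b) If $\Psi(\pi)<1$, then $\pi$ represents a solution.*

*(c) Every solution is represented by a partition with $\Psi(\pi)\le1/Q$.*

*Both $n$ and the running time are at most $C(NQ)^{O(1)}$. The constant $C$ is computable from the frame, and the exponent is absolute.*

*Proof* Implied constants in this proof depend only on the frame. By enlarging $N$, we may assume that it is large in terms of the frame. Put $\Gamma=14N^3Q$ and $T=\Gamma(N+1)$. Every $O(1/T)$ term below is then at most $1/(4Q)$ in absolute value.

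*Step 1: a function that detects solutions.* Give label $a$ the even code

$$2a+4Na^2+\Gamma\operatorname{val}(a)\in[0,T].$$

The sum of the codes of distinct labels $a,a'$ determines $a+a'$ and $a^2+a'^2$, and hence $\{a,a'\}$.

For a set $Z$ of even integers, put $\chi_Z(s)=\min\{1,\operatorname{dist}(s,Z)\}$. Write $\chi_v$ when $Z$ consists of the codes of $D_v$. Write $\chi_{vw}$ when $Z$ consists of the code sums allowed by a general constraint. Let $\sigma$ interpolate $s^2$ linearly between integers, and let $\deg v$ count the constraints on $v$. For $t=(t_v)$ with $|t_v|\le T$, define

$$G(t)=\sum_vg_v(t_v)+\sum_{\rm equalities}\sigma(t_v+t_w)+\sum_{\rm general}\big[(\sigma-\chi_{vw})(t_v+t_w)+\sigma(t_v-t_w)\big],$$

where $g_v=-\chi_v-2(\deg v)\sigma$.

The function $\sigma(s)-s^2$ is even and subadditive, because it is an increasing concave function of the distance from $s$ to the integers and vanishes at $0$. Therefore

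$$G(t)\le-\sum_v\chi_v(t_v)-\sum_{\rm equalities}(t_v-t_w)^2-\sum_{\rm general}\chi_{vw}(t_v+t_w), \tag{4.1}$$

with equality for integer $t$. So $G\le0$, and $G=0$ at the codes of any solution. If $G(t)>-1/4$, then each $t_v$ is within $1/4$ of the code of a label in $D_v$, and (4.1) shows that these labels form a solution.

All functions in the definition of $G$ are linear between integers. The second differences of $\sigma$ equal $2$, and those of $\chi_Z$ lie in $[-2,2]$. Thus $g_v$ is concave and $\sigma-\chi_{vw}$ is convex. Put $\delta_{v^\pm}=\pm t_v$. As the system fits the frame,

$$G(t)=\sum_vg_v(t_v)+\sum_{\rm links}\varphi_{ij}(\delta_i-\delta_j).$$

On $[-2T,2T]$, each $\varphi_{ij}(u)$ is an affine function plus $\sum_{|s|<2T}\frac{m_s}{2}|u-s|$, with integers $s$ and $m_s\in\{0,\dots,4\}$.

*Step 2: the vectors.* Let $\lambda_j$ be the linear part of $\ell_j$. Two of the functions that agree at a site have different linear parts, by (F1). Choose a positive integer $\kappa$ such that all $\kappa/|h_{ij}|$ are integers.

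For each link, with $h=h_{ij}$, and each $s$, take $\kappa m_s/|h|$ copies of $\gamma_{ij}+T^{-6}y$, where $y=O(T)$ satisfies $\lambda_i(y)-\lambda_j(y)=hs$. There are $O(T)$ such *link points*. For each of them,

$$\max_{l\in\{i,j\}}\big(\lambda_l(y)-h\delta_l\big)=\frac{\lambda_i(y)+\lambda_j(y)-h\delta_i-h\delta_j}{2}+\frac{|h|}{2}\,|\delta_i-\delta_j-s|. \tag{4.2}$$

The sum of (4.2) over all link points is $\kappa\sum\varphi_{ij}(\delta_i-\delta_j)+\sum_vr_vt_v+r_0$, with constants $r_v=O(T)$ and $r_0=O(T^2)$.

Put $\tilde g_v(s)=\kappa g_v(s)-r_vs$. For each $v$ and each integer $s$ with $-T\le s<T$, take $T^3$ copies of the *pool point* $\beta_v+T^{-9}y$, where $y=O(T)$ satisfies

$$\lambda_{v^+}(y)-\lambda_{v^-}(y)=\tilde g_v(s+1)-\tilde g_v(s).$$

Finally, take $T^9-T^4$ copies of each anchor. Then $n=pT^9+O(T)$, and every point is within $O(T^{-5})$ of its site. With $n_j=|\pi_j|$, define

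$$\Phi(\pi)=T^9\sum_j\ell_j(\bar A^{\pi_j})=\sum_j\frac{T^9}{n_j}\sum_{i\in\pi_j}\ell_j(A^i).$$

Call $\pi$ *regular* if every point belongs to a part whose function is largest at the site of that point. Let $\Phi_1=O(T)$ be the sum of these largest values over all points.

*Step 3: regular partitions.* In a regular partition, part $v^\pm$ receives $T^3(T\pm t_v)$ pool points, for some $t_v\in[-T,T]$. Hence

$$n_j=T^9+T^3\delta_j+O(T),\qquad T^9/n_j=1-T^{-6}\delta_j+O(T^{-8}).$$

A link point in part $j$ contributes $h+T^{-6}(\lambda_j(y)-h\delta_j)+O(T^{-8})$ to $\Phi$. A pool point contributes $T^{-9}\lambda_j(y)+O(T^{-13})$.

Fix $t$ and maximize the main terms. For the link points the result is given by (4.2). For a pool, it is best to give $v^+$ the points with the sm%allest $s$, since $\tilde g_v$ is concave. This yields $T^{-6}\tilde g_v(t_v)$ plus a constant. So there is a computable $\Phi_0=\Phi_1+O(T^{-4})$ such that the maximum of $\Phi$ over regular partitions with the given $t$ is

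$$\Phi_0+T^{-6}\big(\kappa G(t)+O(1/T)\big). \tag{4.3}$$

*Step 4: other partitions.* We claim that every nonregular partition has $\Phi\le\Phi_1-c_1$, where $c_1>0$ depends only on the frame. We may assume $\Phi\ge\Phi_1-1$.

By (F4), there is $\varepsilon>0$ with $\ell_l(\alpha_j)\le-4p(H_j+2\varepsilon)$ for all $l\ne j$. Also $\ell_j\le H_j+\varepsilon$ at every point. Let $R=O(T^4)$ count the link and pool points, and let $q_j$ count the copies of $\alpha_j$ outside $\pi_j$. Since every part has at most $2pT^9$ elements,

$$\Phi\le\sum_j\Big[(H_j+\varepsilon)\,T^9\min\{1,R/n_j\}-2(H_j+2\varepsilon)q_j\Big].$$

If $q_j\ge T^9/2$, the $j$th term is at most $-\varepsilon T^9$. Otherwise $n_j\ge T^9/3$, and the term is at most $O(T^4)-4\varepsilon q_j$. As $\Phi\ge-O(T)$, it follows that every $q_j$ is $O(T^4)$.

Consequently $T^9/n_j=1+O(T^{-5})$ for all $j$, and only $O(T^4)$ points contribute to $\Phi$. Up to $O(1/T)$, then, $\Phi$ is the sum over all points of the function of the point's part, evaluated at its site. For a nonregular partition this sum falls short of $\Phi_1$ by at least a positive constant. This proves the claim.

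*Step 5: the affine functions.* Put

$$\Psi=\frac{4T^6(\Phi_0-\Phi)}{\kappa}+\frac1{2Q}.$$

By (4.3), regular partitions have $\Psi\ge-4G(t)\ge0$. If $t$ lists the codes of a solution, some regular partition with that $t$ has $\Psi\le1/Q$. By Step 4, nonregular partitions have $\Psi\ge c_2T^6\ge1$ for a constant $c_2>0$.

For a regular partition, column $v^+$ of $\bar A^\pi$ equals

$$\alpha_{v^+}+T^{-6}\big((T+t_v)(\beta_v-\alpha_{v^+})+O(1/T)\big).$$

Since $\beta_v\ne\alpha_{v^+}$, some affine function of this column equals $t_v+O(1/T)$ for regular partitions and is $O(T^6)$ for all partitions. Let $\xi_v$ be this function divided by $\Gamma$. Then (a) holds. If $t_v$ is within $1/4$ of the code of $a$, then

$$|t_v/\Gamma-\operatorname{val}(a)|\le(6N^3+1/4)/\Gamma\le1/(2Q).$$

Together with Step 1, this gives (b) and (c). □

It remains to construct frames. Call a system *complete* if every pair of variables carries a general constraint. For $d=3$ we use the moment curve, as is done for clustering in [8]. For $d=2$ we first spread the system over a grid, following Marx [18].

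**Lemma 4.2** *For complete systems with $k\ge2$ variables, the conclusion of Lemma 4.1 holds with $(d,p)=(3,2k)$ and with $(d,p)=(2,4k^2)$. The constant $C$ is computable from $k$.*

*Proof* First let $d=3$. Pair the indices $2v-1$ and $2v$, make every two indices a link, and put

$$\ell_j(x)=x_1j+x_2j^2+x_3j^3-j^4-p^4.$$

Choosing a point amounts to choosing a quartic polynomial in the index with leading coefficient $-1$ and constant term $-p^4$. For the anchor of $j$, the pool of $(j,j+1)$ and the link $\{i,j\}$, choose respectively

$$-(z-j)^2\Big(z^2+\frac{p^4}{j^2}\Big),\qquad -(z-j)(z-j-1)\Big(z^2+\frac{p^4}{j(j+1)}\Big),\qquad -(z-i)^2(z-j)^2+i^2j^2-p^4.$$

Conditions (F1)–(F3) hold with $h_{ij}<0$. Hence all $H_j$ vanish and (F4) holds. Every complete system fits this frame.

Now let $d=2$. For $\mu,\nu\in[k]$, introduce variables $v_{\mu\nu}$ and $w_{\mu\nu}$. Their common domain consists of the allowed pairs $(a,a')\in D_\mu\times D_\nu$, or of the pairs $(a,a)$ if $\mu=\nu$. The value of $(a,a')$ is $\operatorname{val}(a)$. Impose three kinds of constraints:

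- $v_{\mu\nu}=w_{\mu\nu}$;
- $w_{\mu\nu}$ and $v_{\mu,\nu+1}$ agree in their first entries;
- $w_{\mu\nu}$ and $v_{\mu+1,\nu}$ agree in their second entries.

The new system has at most $N^2$ labels. Its solutions correspond to those of the old one, whose values appear at the $v_{\mu\mu}$.

The indices of the frame will be pairs $(r,i)$ with $r\equiv i\pmod2$; we call $r$ the *row*. With $i=2\mu+4\nu$, set

$$v_{\mu\nu}^+=(2\mu,i),\quad v_{\mu\nu}^-=(2\mu,i+2),\quad w_{\mu\nu}^+=(2\mu+1,i+3),\quad w_{\mu\nu}^-=(2\mu+1,i+5).$$

Link two indices when both of their entries differ by exactly one. Then $v^-_{\mu\nu}$ is linked to $w^+_{\mu\nu}$, the index $w^-_{\mu\nu}$ is linked to both $v^\pm_{\mu,\nu+1}$, and $w^+_{\mu\nu}$ is linked to both $v^\pm_{\mu+1,\nu}$. So the system fits any frame with these links.

Put $m=6k+5$, $B=9pm$ and $U=B^{3m+1}$. For $1\le i\le m$, define

$$\omega_i(s)=i+B^{-3i}s,\qquad f_i(s,t)=B^i\big(t-\omega_i(s)\big).$$

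We first locate the sites in the strip $0\le s\le U$.

*Anchors.* At $(s,t)=(B^{3i-1},\,i+1/B)$ we have $f_i=0$. For $l>i$ we have $\omega_l(s)-t\ge1/2$, and for $l<i$ we have $\omega_l(s)-t\ge B^{3(i-l)-1}/2$. In both cases

$$f_l\le-B^{i+1}/2. \tag{4.4}$$

*Pools.* At $s=2B^{3i}/(1-B^{-6})$ and $t=\omega_i(s)$ we have $f_i=f_{i+2}=0$. Since $\omega_l(s)$ is strictly convex in $l$, all other $f_l$ with $l\equiv i\pmod2$ are negative there.

*Links.* For fixed $s\ge0$, the functions $f_i$ and $f_{i+1}$ agree at

$$t=i+\frac B{B-1}-(B+1)B^{-3i-2}s.$$

These crossing points increase strictly with $i$, as do the slopes $B^i$. So $f_i$ and $f_{i+1}$ exceed all other functions at their crossing. Their common value has the sign of $\omega_{i+1}(s)-\omega_i(s)$, which is positive for $s=0$ and negative for $s=U$. At the crossings with $s=0$ we have $t\le m+1$, and hence

$$f_l\le mB^l\quad\text{for all }l. \tag{4.5}$$

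We now place one copy of the strip over $r\le x\le r+1$ for each row $r$. Let $s_r=U(x-r)$ for even $r$ and $s_r=U(r+1-x)$ for odd $r$. For a large number $\Lambda$, put

$$t_r=\Lambda\big(y+(2r+1)x-r(r+1)\big),\qquad \ell_{(r,i)}(x,y)=f_i(s_r,t_r).$$

Then $t_{r+1}-t_r=2\Lambda(x-r-1)$. On the line $x=r+1$ the coordinates of the two adjacent strips coincide, and $s_r\in\{0,U\}$.

Place the anchors and pools of row $r$ in the interior of its strip, at the coordinates found above. Place each link site on the line shared by its two strips. The second entries of the indices in these two rows are all distinct, so only the two linked indices tie for the maximum.

At each site, the functions of rows whose strips contain it do not depend on $\Lambda$. All other functions tend to $-\infty$ as $\Lambda\to\infty$. For large $\Lambda$, therefore, (F1)–(F3) hold, and (4.5) gives $H_{(r,i)}\le mB^i$. Finally, (4.4) and $B>8pm$ give (F4). □

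**Theorem 4.3** *Assume ETH, and let $I$ denote the bit length of the input. For no computable $f$ can linear objectives over size mean-partition polytopes be maximized in time $f(p)I^{o(\sqrt p)}$ when $d=2$, or in time $f(p)I^{o(p)}$ when $d=3$.*

*Proof* Under ETH, the existence of a $k$-clique in a graph on $N$ vertices cannot be decided in time $f(k)N^{o(k)}$ [7]. This problem is a complete system whose domains are $k$ disjoint copies of the vertex set. Apply Lemma 4.2 with $Q=2$. The minimum of $\Psi$ is at most $1/2$ if a clique exists and at least $1$ otherwise. □

## 5 Lower bounds for mean-partition polytopes with $d\ge2$

The *nonnegative rank* of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to it. A function on $\{0,1\}^D$ is a *conical $m$-junta* if it is a sum of nonnegative functions, each depending on at most $m$ coordinates. We use two known results.

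**Proposition 5.1** (Yannakakis [22]; see also [10]) *Suppose a polytope has an extended formulation of size $r$. Take finitely many of its points and finitely many affine functions that are nonnegative on it. The matrix of their values has nonnegative rank at most $r+1$.* □

**Proposition 5.2** (Grigoriev [13], Schoenebeck [21]) *There is an absolute constant $\delta>0$ such that, for all large $D$, some unsatisfiable system of $O(D)$ linear equations modulo $2$, in $D$ unknowns and with three unknowns per equation, has the following property. The nonnegative function*

$$V(z)=(\text{number of equations violated by }z)-1$$

*is not a conical $\lfloor\delta D\rfloor$-junta.* □

The cited results give a linear functional that equals $-1$ on $V$ and is nonnegative on squares of polynomials of degree at most $\delta D$. Every nonnegative function of at most $\delta D$ Boolean coordinates is such a square.

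Fix $D$, $V$ and $m=\lfloor\delta D\rfloor$. Implied constants may now depend on $D$, and $N$ is sufficiently large in terms of $D$. The conical $m$-juntas form a closed cone, so $V$ has distance at least $5\varepsilon$ from it in the maximum norm, for some $\varepsilon>0$.

Regard $V$ as a multilinear polynomial of degree at most three. For sufficiently large $\Lambda$, the polynomial

$$\hat V(z)=V(z)+\varepsilon+\Lambda\sum_iz_i^2(1-z_i)^2$$

is nonnegative on $R^D$. Indeed, $V+\varepsilon>0$ near $\{0,1\}^D$, and elsewhere the last sum is at least a positive multiple of $1+\|z\|^4$. Choose $\tau\in(0,1/4)$ such that

$$|\hat V(z')-V(z)|\le2\varepsilon\quad\text{whenever } z\in\{0,1\}^D\text{ and }\|z'-z\|_\infty\le\tau. \tag{5.1}$$

We will replace each argument of $\hat V$ by an affine function of a grid point. Let $X=[N]^2$, and let $Y$ be the set of points $y=(a,s)$ in $[0,1)^2\times[-N,3N)$ whose coordinates are multiples of $N^{-3}$. Put

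$$\zeta(x,y)=\langle a,x\rangle-s,\qquad S=\sqrt{|X||Y|}.$$

For $b\in\{0,1\}$, let $E_b$ be the $0$–$1$ matrix on $X\times Y$ that marks the pairs with $|\zeta(x,y)-b|\le\tau$. For fixed $x$ and $a$, the marked values of $s$ fill intervals of length $2\tau$ that differ by a unit shift. So $E_0$ and $E_1$ have the same number $e$ of ones, and $e=\Theta(S^2/N)$.

The next lemma is a form of the smoothing property of the planar Radon transform. Matrix norms are spectral norms.

**Lemma 5.3** *We have $\|E_0+E_1\|=O(S/N)$ and $\|E_0-E_1\|=O(S/N^{3/2})$.*

*Proof* Let $\psi=1_{[-\tau,\tau]}\pm1_{[1-\tau,1+\tau]}$. For a function $f$ on $X$ with mean square one, put

$$u(a,s)=N^{-2}\sum_xf(x)\,\psi(\langle a,x\rangle-s).$$

Then $\|E_0\pm E_1\|^2/S^2$ is the maximum over $f$ of the mean of $u^2$ on $Y$.

Replacing $Y$ by the continuous box changes this mean by $O(N^{-3})$. To see this, expand $u^2$. Each product $\psi(\zeta(x,y))\psi(\zeta(x',y))$ is constant on every grid cube that misses eight planes, and each plane meets an $O(N^{-3})$ fraction of the cubes.

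Let $\hat f(\theta)=N^{-2}\sum_xf(x)\exp(-2\pi i\langle\theta,x\rangle)$. Then $|\hat f|\le1$, and $|\hat f|^2$ has integral $N^{-2}$ over every axis-parallel unit square. Hence, for real $\xi\ne0$,

$$\int_{[0,1]^2}|\hat f(\xi a)|^2\,da\le\min\{1,\ (1+1/|\xi|)^2N^{-2}\}.$$

By Plancherel's theorem in $s$, the mean of $u^2$ on the box is at most

$$\frac1{4N}\int|\hat\psi(\xi)|^2\min\{1,\ (1+1/|\xi|)^2N^{-2}\}\,d\xi .$$

The transform $\hat\psi$ is bounded and square integrable, so the integral is $O(1/N)$. With the minus sign we also have $\hat\psi(\xi)=O(|\xi|)$, and the integral is $O(1/N^2)$. □

For $z\in\{0,1\}^D$, let $E_z=E_{z_1}\otimes\dots\otimes E_{z_D}$. For a matrix $M$ on $X^D\times Y^D$, let $\rho_M(z)$ be the average of $M$ over the $e^D$ positions marked by $E_z$. A *rectangle* is a matrix $fg^{\mathsf T}$ with $0$–$1$ vectors $f$ and $g$. The following lemma is the main step.

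**Lemma 5.4** *For every rectangle $R$ there is a conical $m$-junta $J$ with*

$$\|\rho_R-J\|_\infty\le N^{-1/5}\sum_z\rho_R(z)+N^{-m/5}.$$

*Proof* Write $R=fg^{\mathsf T}$, and put $\Omega_i=X^i\times Y^{D-i}$ for $0\le i\le D$. Let $K_i^b$ map functions on $\Omega_{i-1}$ to functions on $\Omega_i$ by applying $E_b$ in coordinate $i$. Then

$$e^D\rho_R(z)=f^{\mathsf T}K_D^{z_D}\cdots K_1^{z_1}g. \tag{5.2}$$

Put $K_i=K_i^0+K_i^1$, and define nonnegative integer vectors on the sets $\Omega_i$ by

$$g_0=g,\quad g_i=K_ig_{i-1},\qquad f_D=f,\quad f_{i-1}=K_i^{\mathsf T}f_i.$$

For every $i$, the inner product $\langle f_i,g_i\rangle$ equals $Z=e^D\sum_z\rho_R(z)$.

Points of $\Omega_i$ where $f_ig_i=0$ contribute nothing to (5.2). Give each other point the integer *level* $l$ for which $4^l\le g_i/f_i<4^{l+1}$. The entries of $f_i$ and $g_i$ are bounded by a polynomial in $N$, so only $O(\log N)$ levels occur.

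For a sequence of levels $\mathbf l=(l_0,\dots,l_D)$, let $P_i$ be the coordinate projection onto the points of $\Omega_i$ of level $l_i$. Put

$$F_{\mathbf l}(z)=f^{\mathsf T}P_DK_D^{z_D}P_{D-1}\cdots P_1K_1^{z_1}P_0\,g\ \ge0.$$

Then $e^D\rho_R=\sum_{\mathbf l}F_{\mathbf l}$, a sum of $O((\log N)^{D+1})$ terms.

Fix $\mathbf l$, and let $K=P_iK_iP_{i-1}$. On the two level sets we have, entrywise,

$$Kg_{i-1}\le g_i,\qquad K^{\mathsf T}g_i\le4^{l_i+1}f_{i-1}\le4^{l_i-l_{i-1}+1}g_{i-1}.$$

Schur's test gives $\|K\|\le\beta_i$, where $\beta_i=2^{l_i-l_{i-1}+1}$. The same bound holds for $P_iK_i^bP_{i-1}$, which is nonnegative and entrywise at most $K$. Moreover,

$$\|P_0g\|^2\le4^{l_0+1}Z,\qquad\|P_Df\|^2\le4^{-l_D}Z.$$

The exponents telescope, and we obtain

$$\|P_Df\|\,\|P_0g\|\prod_i\beta_i\le2^{D+1}Z. \tag{5.3}$$

Call coordinate $i$ *small* if $\beta_i<SN^{-5/4}$.

Suppose first that more than $m$ coordinates are small. Bound $m+1$ of the factors in $F_{\mathbf l}$ by $SN^{-5/4}$ and the others by $\|E_0+E_1\|=O(S/N)$. Since $\|f\|\|g\|\le S^D$, this gives

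$$F_{\mathbf l}(z)=O\big(e^DN^{-(m+1)/4}\big)\quad\text{for all }z.$$

We discard such terms.

Suppose next that at most $m$ coordinates are small. If $i$ is not small, then by (5.3) and Lemma 5.3, changing $z_i$ changes $F_{\mathbf l}$ by at most

$$2^{D+1}Z\,\frac{\|E_0-E_1\|}{\beta_i}=O(ZN^{-1/4}).$$

Set all coordinates that are not small to zero. This turns $F_{\mathbf l}$ into a nonnegative function of at most $m$ coordinates, with error $O(ZN^{-1/4})$.

Let $J$ be the sum of these functions, divided by $e^D$. For large $N$, the constants and logarithmic factors are absorbed by replacing $1/4$ with $1/5$ in the exponents. □

We now sum over rectangles, as in the hyperplane separation bound [20]. For $\mathbf x\in X^D$ and $\mathbf y\in Y^D$, put

$$M_0(\mathbf x,\mathbf y)=\hat V\big(\zeta(x_1,y_1),\dots,\zeta(x_D,y_D)\big)\ \ge0.$$

**Lemma 5.5** *Every nonnegative matrix $M$ whose entries are within $2\varepsilon$ of those of $M_0$ has nonnegative rank $\Omega(N^{m/5-4})$.*

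*Proof* By (5.1), $\|\rho_M-V\|_\infty\le4\varepsilon$. Thus $\rho_M=O(1)$, and $\rho_M$ has distance at least $\varepsilon$ from the conical $m$-juntas.

Let $M$ be a sum of $r$ nonnegative rank-one matrices. Each has entries $O(N^4)$. Each is also its largest entry times a convex combination of rectangles, as one sees by thresholding its two factors independently and uniformly. Hence $M=\sum_Rw_RR$ with $w_R\ge0$ and $\sum_Rw_R=O(rN^4)$. Summing Lemma 5.4 with these weights gives

$$\varepsilon\le N^{-1/5}\sum_z\rho_M(z)+O\big(rN^{4-m/5}\big).$$

The first term tends to zero, and the bound on $r$ follows. □

Combining Lemmas 4.2 and 5.5 gives the main result.

**Theorem 5.6** *There are absolute constants $c>0$ and $p_0$ such that the following holds for every $p\ge p_0$ and all $n\ge n_0(p)$.*

*(i) Some list of at most $n$ rational vectors in $R^2$ has a size mean-partition polytope of extension complexity at least $n^{c\sqrt p}$.*

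*(ii) For every $d\ge3$, some list of at most $n$ rational vectors in $R^d$ has a size mean-partition polytope of extension complexity at least $n^{cp}$.*

*Proof* The polynomial $\hat V$ has degree four, and its number of monomials is at most an absolute constant times $D$. Expanding gives

$$M_0(\mathbf x,\mathbf y)=L_{\mathbf y}\big(\mu_1(\mathbf x),\dots,\mu_k(\mathbf x)\big).$$

Here $\mu_1,\dots,\mu_k$ are nonconstant monomials of degree at most four in the $2D$ coordinates of $\mathbf x$, and $L_{\mathbf y}$ is affine with coefficients $O(N^4)$. The list of monomials does not depend on $\mathbf y$ or $N$, and $k\le C_1D$ for an absolute constant $C_1$.

Form a complete system with one variable for each $\mu_v$. A label of $v$ assigns numbers in $[N]$ to the coordinates that occur in $\mu_v$, and is tagged by $v$. Its value is the resulting value of $\mu_v$. The constraints require agreement on shared coordinates. There are at most $kN^4$ labels, and the solutions correspond to the points $\mathbf x\in X^D$.

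Apply Lemma 4.2 with $Q=N^{10}$. For large $N$ it produces at most $N^{C_2}$ vectors, where $C_2$ is absolute. Consider the affine functions

$$\Delta_{\mathbf y}=L_{\mathbf y}(\xi_1,\dots,\xi_k)+N^9\Psi+\varepsilon .$$

They are nonnegative on the mean-partition polytope, as we check on each partition using Lemma 4.1. If $\Psi(\pi)\ge1$, then (a) bounds the first term in absolute value by $O(N^8)\Psi(\pi)$. If $\Psi(\pi)<1$, then by (b) the first term is within $O(N^{-6})$ of an entry of $M_0$, which is nonnegative.

By (c), each $\mathbf x$ is represented by a partition $\pi(\mathbf x)$ with $\Psi\le N^{-10}$. Therefore

$$\Delta_{\mathbf y}(\pi(\mathbf x))=M_0(\mathbf x,\mathbf y)+\varepsilon+O(1/N).$$

Proposition 5.1 and Lemma 5.5 show that the polytope has extension complexity $\Omega(N^{\lfloor\delta D\rfloor/5-4})$. It has $4k^2$ parts if $d=2$ and $2k$ parts if $d=3$.

The number of parts can be increased without lowering the extension complexity. Add one part, and one vector whose first coordinate exceeds all the others. The face that maximizes the first coordinate of the new part's mean is a copy of the old polytope. Likewise, vectors in $R^3$ may be regarded as vectors in $R^d$.

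Given $p$, take the largest $D$ with $4(C_1D)^2\le p$ in case (i), and with $2C_1D\le p$ in case (ii). Given $n$, take the largest $N$ with $N^{C_2}+p\le n$. For $p\ge p_0$ and large $n$, the lower bound is at least $n^{\delta D/(10C_2)}$. This proves both assertions. □

Together with Proposition 2.1 and Theorem 3.2, this determines the order of the exponent of $n$ for bounded-shape and size mean-partition polytopes in every dimension $d\ge2$.
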